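# Convex Envelopes of the Rank Function Beyond Quadratic Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank models are fitted by trading rank against the distance to a measurement matrix, and the best convex substitute for such an objective is its convex envelope. The envelope is known when the squared Frobenius distance is added to the rank penalty. The known formulas do not cover other trade-offs, such as a bound on the noise level, or other norms of the residual.

Our main result is the exact envelope of every function of the singular values and the squared Frobenius residual that is a minimum of finitely many nonnegative, nondecreasing, closed convex functions, each tending to infinity with the residual. This includes the rank function on a Frobenius ball with arbitrary center. For any unitarily invariant norm and a fixed bound on the rank, we approximate the envelope of rank plus squared distance in polynomial time, up to any fixed relative error and an exponentially small additive error. Finally, we classify the Schatten $p$-norms, with $p$ rational or infinite, by the complexity of maximizing a linear function to high accuracy over the low rank matrices in a ball. The problem is polynomial for $p=2$. For $p=4,6,\dots$ and $p=\infty$ it is polynomial for fixed rank and NP-hard in general. For the remaining $p$ it is NP-hard already at rank one.

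## 1 Localized Rank Functions and Their Relaxations

Many problems in computer vision, such as structure from motion, ask for a low rank matrix close to a given matrix $X_0$. Truncating the singular value decomposition (SVD) gives the best approximation in every unitarily invariant norm [17]. With further constraints this no longer works, and one turns to convex relaxations. The usual choice is the nuclear norm, which is the convex envelope of the rank on the spectral unit ball [6]. That ball is centered at the origin and ignores the data. Larsson, Olsson, Bylow and Kahl [14] therefore introduced the localized rank function

$$\mu\operatorname{rank}(X)+\|X-X_0\|_F^2, \tag{1}$$

and proved that its convex envelope is

$$\sum_i\left(\mu-[\sqrt\mu-\sigma_i(X)]_+^2\right)+\|X-X_0\|_F^2. \tag{2}$$

This result has been extended to rank constraints and convex functions of the rank [13,1,11], and to general penalties [4]. Perspective functions handle certain trace functions [2]. Arbitrary unitarily invariant norms are treated in [10], and general singular value constraints in [12], in both cases centered at the origin. These envelopes all concern functions of the spectrum plus an affine term, a form which (1) takes once the square is expanded. Recent lifted formulations [5] allow general quadratic objectives, but give relaxations rather than envelopes.

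The spectral structure disappears if the residual enters in any other way, as in

$$\min_X\ \operatorname{rank}(X)\quad\text{subject to}\quad\|X-X_0\|_F\le\epsilon. \tag{3}$$

We prove three results about such localizations.

- Theorem 1 gives the exact envelope of $F(\boldsymbol\sigma(X),\|X-X_0\|_F^2)$ when $F$ is a finite minimum of nonnegative, nondecreasing, closed convex functions that tend to infinity with the residual. Both (1) and (3) are special cases.
- Theorem 2 replaces the Frobenius norm in (1) by any unitarily invariant norm. It gives a polynomial time approximation scheme for the envelope when the rank is bounded by a constant.
- Theorem 3 determines for which Schatten norms a linear function can be maximized efficiently, to high accuracy, over the low rank matrices in a ball. Unless P = NP, only the Frobenius norm allows this for all ranks.

Closest to Theorem 1 are the works of Kim, Tawarmalani and Richard [12] and of Li and Xie [16]. The first describes convex hulls of spectral sets by majorization, which covers the case $X_0=0$. The second, building on Pataki [20], bounds the rank of extreme points when such a hull is cut by linear constraints, and shows that one constraint costs nothing. A related convexity theorem for planar images of orbits is given in [15]. Our Lemma 1 is a variant of the face argument in [16]. We apply it to the hyperplane normal to $X_0$, which controls the residual of each matrix in a convex combination separately. Our algorithms for other norms rely on the theorem of Grigoriev and Pasechnik [8].

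**Notation.** Matrices are real, $X$ and $X_0$ are $m\times n$, and $d=\min(m,n)$. The vector $\boldsymbol\sigma(X)$ of singular values lies in $\mathcal C=\{s\in\mathbb R^d: s_1\ge\dots\ge s_d\ge0\}$, and entries with index above $d$ are zero. For $s,s'\in\mathcal C$ we write $s\prec_w s'$ if $\sum_{i\le j}s_i\le\sum_{i\le j}s_i'$ for all $j$. The Euclidean norm is $|s|$, and $[a]_+=\max(a,0)$.

The Schatten norm $\|X\|_p$ is the $\ell_p$-norm of $\boldsymbol\sigma(X)$. A general unitarily invariant norm $\|\cdot\|$ is normalized by $\|e_1e_1^T\|=1$, so that $\|X\|_\infty\le\|X\|\le\|X\|_1$. By Ky Fan's theorem, every such norm is monotone under $\prec_w$ [3]. The Fenchel conjugate of $f$ is $f^*$, and its convex envelope is $f^{**}$. Closed means lower semicontinuous. For the norm under discussion we put

$$S(r,\epsilon)=\{X:\operatorname{rank}(X)\le r,\ \|X-X_0\|\le\epsilon\},\qquad h_{r,\epsilon}(Y)=\max_{X\in S(r,\epsilon)}\langle Y,X\rangle,$$

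where the maximum over the empty set is $-\infty$.

## 2 The Convex Envelope

Let $F:\mathcal C\times[0,\infty)\to[0,\infty]$ be nondecreasing in the componentwise order, and consider

$$f(X)=F\left(\boldsymbol\sigma(X),\|X-X_0\|_F^2\right). \tag{4}$$

The proof of (2) aligns singular vectors using von Neumann's trace inequality. This is not available here, since the conjugate of (4) involves two unrelated matrices. We decompose $X$ directly instead.

**Lemma 1.** *Let $s\in\mathcal C$ and $\boldsymbol\sigma(X)\prec_w s$. Then $X$ is a convex combination of matrices $Z$ with $\boldsymbol\sigma(Z)\le s$ componentwise and $\langle Z,X_0\rangle=\langle X,X_0\rangle$.*

*Proof.* The set of all $Z$ with $\boldsymbol\sigma(Z)\prec_w s$ and $\langle Z,X_0\rangle=\langle X,X_0\rangle$ is compact and convex. It suffices to show that each extreme point $Z$ has $\sigma:=\boldsymbol\sigma(Z)\le s$.

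Call $l\in\{1,\dots,d\}$ tight if $\sum_{i\le l}\sigma_i=\sum_{i\le l}s_i$. Comparison with the neighboring partial sums shows that a tight $l$ satisfies $\sigma_l\ge s_l\ge s_{l+1}\ge\sigma_{l+1}$. Suppose that some $j<d$ is not tight.

(i) If $l<j$ is tight, then $\sum_{l<i\le j}\sigma_i<\sum_{l<i\le j}s_i$. Hence $\sigma_j<s_l\le\sigma_l$.

(ii) If $l>j$ is tight, then $\sum_{j<i\le l}\sigma_i>\sum_{j<i\le l}s_i$. Hence $\sigma_{j+1}>s_l\ge\sigma_{l+1}\ge0$.

In the singular bases of $Z$, let $E$ vanish except for a symmetric $2\times2$ block of trace zero in positions $j,j+1$. Such matrices form a plane, so we can choose $E\ne0$ with $\langle E,X_0\rangle=0$.

Consider $Z\pm E$ for small $E$. In case (i) the two changed singular values stay below $\sigma_l$, so the $l$th partial sum is unchanged. In case (ii) the block stays positive definite, and its singular values keep their sum and stay above $\sigma_{l+1}$. Again the $l$th partial sum is unchanged. The strict inequalities survive by continuity. Thus both $Z\pm E$ belong to the set, which is a contradiction.

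So every $j<d$ is tight. This gives $\sigma_i=s_i$ for $i<d$ and $\sigma_d\le s_d$. □

Every $Z$ in the lemma satisfies

$$\|Z-X_0\|_F^2\le D(s,X):=|s|^2-2\langle X,X_0\rangle+\|X_0\|_F^2. \tag{5}$$

This leads us to define

$$\hat f(X)=\inf\left\{F\big(s,D(s,X)\big):\ s\in\mathcal C,\ \boldsymbol\sigma(X)\prec_w s\right\}. \tag{6}$$

On the feasible set $|s|\ge\|X\|_F$, and therefore $D(s,X)\ge\|X-X_0\|_F^2$.

**Theorem 1.** *For every nondecreasing $F$ we have $f^{**}\le\hat f\le f$. Suppose in addition that $F=\min(F_0,\dots,F_K)$, where each $F_k$ is nonnegative, nondecreasing, closed and convex, and $F_k(0,t)\to\infty$ as $t\to\infty$. Let $\hat f_k$ be given by (6) with $F_k$ in place of $F$. Then each $\hat f_k$ is closed and convex, and*

$$f^{**}(X)=\min\Big\{\sum_k\lambda_k\hat f_k(Z_k):\ X=\sum_k\lambda_kZ_k,\ \lambda\ge0,\ \sum_k\lambda_k=1\Big\}, \tag{7}$$

*where terms with $\lambda_k=0$ are omitted. In particular, $f^{**}=\hat f$ if there is only one piece.*

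*Proof.* The choice $s=\boldsymbol\sigma(X)$ gives $\hat f\le f$. For any feasible $s$, Lemma 1 and (5) express $X$ as a convex combination of matrices $Z$ with $f(Z)\le F(s,D(s,X))$. Hence $f^{**}\le\hat f$, and so $f^{**}=\hat f^{**}$.

The set $\{(s,X):\boldsymbol\sigma(X)\prec_w s\}$ is closed and convex. On it, $F_k(s,D(s,X))$ is closed and jointly convex, because $D$ is convex and $F_k$ is nondecreasing. Its sublevel sets are compact, since $D(s,X)\ge(|s|-\|X_0\|_F)^2$. Minimizing over $s$ therefore gives a closed convex function $\hat f_k$.

The convex function $F_k(0,\cdot)$ tends to infinity, so it grows at least linearly. Thus $\hat f_k(X)\ge F_k(0,\|X-X_0\|_F^2)$ grows at least quadratically. Discard any $\hat f_k$ that is identically infinite. The others have the same recession function. For finitely many closed proper convex functions with this property, the right side of (7) is attained and is a closed function of $X$ [21, Cor. 9.8.3]. It is then the convex envelope of $\min_k\hat f_k=\hat f$. □

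### 2.1 Rank Penalties

For a rank bound $1\le r\le d$, the minimization in (6) has a closed form solution, which also appears in [12]. Write $\sigma=\boldsymbol\sigma(X)$, and let $l\in\{0,\dots,r-1\}$ be the smallest index with

$$a:=\frac1{r-l}\sum_{i>l}\sigma_i\ \ge\ \sigma_{l+1}.$$

Minimality gives $\sigma_l>a$ if $l\ge1$. Hence $s^*=(\sigma_1,\dots,\sigma_l,a,\dots,a,0,\dots,0)$, with $r-l$ copies of $a$, lies in $\mathcal C$, and $\sigma\prec_w s^*$.

Let $s$ be any feasible vector with $s_{r+1}=0$. Its partial sums are concave in the index, and they dominate those of $s^*$ up to index $l$ and from index $r$ on. Those of $s^*$ are affine in between, so $s^*\prec_w s$. Thus $s^*$ minimizes $D(s,X)$, with value

$$\Delta_r(X)=\|X-X_0\|_F^2+\frac1{r-l}\Big(\sum_{i>l}\sigma_i\Big)^2-\sum_{i>l}\sigma_i^2. \tag{8}$$

We also put $\Delta_0(0)=\|X_0\|_F^2$, and $\Delta_0(X)=\infty$ for $X\ne0$.

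**Corollary 1.** *Let $1\le r\le d$, and let the norm be the Frobenius norm.*

*(a) Let $\varphi:[0,\infty)\to[0,\infty]$ be closed, convex and nondecreasing, with $\varphi(t)\to\infty$. The function equal to $\varphi(\|X-X_0\|_F^2)$ for $\operatorname{rank}(X)\le r$, and infinite otherwise, has the convex envelope $\varphi(\Delta_r(X))$.*

*(b) The convex hull of $S(r,\epsilon)$ is $\{X:\Delta_r(X)\le\epsilon^2\}$.*

*(c) The convex envelope of the rank on the ball $\|X-X_0\|_F\le\epsilon$ is*

$$\min\Big\{\sum_{k=0}^dk\lambda_k:\ X=\sum_k\lambda_kZ_k,\ \lambda\ge0,\ \sum_k\lambda_k=1,\ \Delta_k(Z_k)\le\epsilon^2\text{ if }\lambda_k>0\Big\}.$$

*Proof.* For (a), let $F(s,t)=\varphi(t)$ if $s_{r+1}=0$, and $F=\infty$ otherwise. For (b), let $\varphi$ be zero on $[0,\epsilon^2]$ and infinite elsewhere. For (c), let $F_k(s,t)=k$ if $s_{k+1}=0$ and $t\le\epsilon^2$, and $F_k=\infty$ otherwise. □

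The case $\varphi(t)=t$ is the envelope of [13,1,11]. That result implies that $\varphi(\Delta_r)$ is a convex lower bound. Part (a) shows that no better one exists.

The analogous statement for sparse vectors is false. The vectors with at most one nonzero entry within distance $\sqrt3$ of $(2,1)$ form a segment. The corresponding sublevel set $(|x_1|+|x_2|)^2-4x_1-2x_2+5\le3$ contains a neighborhood of $(2,0)$. Thus the off-diagonal perturbation in Lemma 1 is essential.

### 2.2 The Conjugate

In any norm, a nondecreasing trade-off $f(X)=\varphi(\operatorname{rank}(X),\|X-X_0\|)$ has the conjugate

$$f^*(Y)=\sup_{r,\epsilon}\ \big(h_{r,\epsilon}(Y)-\varphi(r,\epsilon)\big).$$

The functions $h_{r,\epsilon}$ therefore determine all such envelopes. For the Frobenius norm,

$$h_{r,\epsilon}(Y)=\inf_{\lambda>0}\ \lambda\Big(\epsilon^2-\|X_0\|_F^2+\sum_{i\le r}\sigma_i^2\big(X_0+\tfrac{1}{2\lambda}Y\big)\Big). \tag{9}$$

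To see this, let $v(t)=\max\{\langle Y,X\rangle:\Delta_r(X)\le t\}$, so that $h_{r,\epsilon}(Y)=v(\epsilon^2)$ by Corollary 1(b). The function $v$ is concave, nondecreasing and upper semicontinuous. Biconjugation in $t$ gives

$$v(t)=\inf_{\lambda>0}\ \sup_X\ \big(\langle Y,X\rangle+\lambda(t-\Delta_r(X))\big).$$

By Corollary 1(a), the supremum may be taken over $\operatorname{rank}(X)\le r$ with $\|X-X_0\|_F^2$ in place of $\Delta_r(X)$. Completing the square and truncating the SVD gives (9). The derivation also shows that the objective in (9) is convex in $\lambda$.

## 3 A Moment Approach for Other Norms

We now let $\|\cdot\|$ be any unitarily invariant norm, given by an oracle that evaluates it to a requested precision. For matrices $X$ of bounded rank, a bounded number of even Schatten norms of $X-X_0$ nearly determine $\|X-X_0\|$. We first prove this, and then show how to optimize under constraints on those Schatten norms.

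**Lemma 2.** *For every $r\ge1$ and $\gamma>0$ there are an integer $J$ and a rational $\kappa>0$, independent of $m$, $n$ and the norm, with the following property. Suppose that $\operatorname{rank}(E-E')\le2r$, that $\|E\|_\infty,\|E'\|_\infty\le2$, and that*

$$\left|\,\|E\|_{2j}^{2j}-\|E'\|_{2j}^{2j}\,\right|\le\kappa,\qquad j=1,\dots,J.$$

*Then $\big|\,\|E\|-\|E'\|\,\big|\le\gamma$.*

*Proof.* We use a finite dimensional form of Krein's spectral shift function,

$$\xi(t)=\#\{i:\sigma_i(E)>t\}-\#\{i:\sigma_i(E')>t\}.$$

Weyl's inequalities give $|\xi|\le2r$, and the assumption reads $|\int_0^22jt^{2j-1}\xi(t)\,dt|\le\kappa$.

Odd polynomials are dense in $L^1[0,2]$, and the indicator functions of the intervals $[\tau,2]$ form a compact subset. Hence there is a finite set of odd polynomials that approximates every such indicator within $\gamma/(4r)$. Choose $J$ to cover their degrees. Choose $\kappa$ so that the assumption bounds the integral of each against $\xi$ by $\gamma/2$. Then for all $\tau\in[0,2]$,

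$$\Big|\sum_i[\sigma_i(E)-\tau]_+-\sum_i[\sigma_i(E')-\tau]_+\Big|=\Big|\int_\tau^2\xi(t)\,dt\Big|\le\gamma.$$

Since $\sum_{i\le k}\sigma_i=\min_{0\le\tau\le2}(k\tau+\sum_i[\sigma_i-\tau]_+)$, we get $\boldsymbol\sigma(E)\prec_w\boldsymbol\sigma(E')+\gamma e_1$. Therefore $\|E\|\le\|E'\|+\gamma$, and the claim follows by symmetry. □

### 3.1 Optimizing over a Cell

We use the following result [8, Thm. 1.2 and Rem. 1.3]. Let $Q_1,\dots,Q_k$ be rational polynomials of degree at most two in any number of variables, and let $\Phi$ be a rational polynomial. If $k$ and $\deg\Phi$ are fixed, one can decide in polynomial time whether $\Phi(Q_1,\dots,Q_k)=0$ has a real solution, and approximate a solution to any given number of bits. Slack variables and sums of squares extend this to a fixed number of equations and weak inequalities.

A *cell* is a set defined by rational bounds

$$\operatorname{rank}(X)\le r,\qquad\|X-X_0\|_\infty\le\rho,\qquad a_j\le\|X-X_0\|_{2j}^{2j}\le b_j\quad(j\le J), \tag{10}$$

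where $\rho>0$ is not a singular value of $X_0$. Any of the bounds $a_j,b_j$ may be omitted.

**Lemma 3.** *For fixed $r$ and $J$, one can decide in polynomial time whether a cell is empty. If it is not, one can compute a point in it, and the maximum of a rational linear function over it, to any given number of bits in polynomial time.*

*Proof.* Write $X=UV^T$, where $U$ and $V$ have $r$ columns, and put

$$W=\begin{bmatrix}U&0\\0&V\end{bmatrix},\qquad\Omega=\begin{bmatrix}0&I_r\\I_r&0\end{bmatrix},\qquad M=\begin{bmatrix}0&X_0\\X_0^T&0\end{bmatrix}.$$

Then $2\|X-X_0\|_{2j}^{2j}=\operatorname{tr}(W\Omega W^T-M)^{2j}$. By cyclicity of the trace, this is a polynomial of degree at most $2j$ in the entries of the $2r\times2r$ matrices $W^TM^iW$, $0\le i<2j$.

The matrix $G=\rho I+M$ is invertible, and the spectral bound means $G-W\Omega W^T\succeq0$. Let $\nu$ count negative eigenvalues. The two Schur complements of $\left[\begin{smallmatrix}G&W\\W^T&\Omega\end{smallmatrix}\right]$ give

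$$r+\nu(G-W\Omega W^T)=\nu(G)+\nu(\Omega-W^TG^{-1}W).$$

If $\nu(G)>r$, the cell is empty. Otherwise the spectral bound holds exactly when

$$\Omega-W^TG^{-1}W=C_1C_1^T-C_2C_2^T$$

for some $C_1$ with $2r$ columns and some $C_2$ with $r-\nu(G)$ columns.

Thus (10), together with an inequality $\langle Y,UV^T\rangle\ge v$, is a fixed number of conditions of fixed degree on a fixed number of quadratic polynomials. Apply the quoted result and bisect over $v$. □

### 3.2 Approximating the Envelope

**Theorem 2.** *Fix $r\ge1$ and $\delta>0$, and let a unitarily invariant norm be given by an oracle. For rational $X_0$ and $\mu\ge0$, let*

$$f(X)=\mu\operatorname{rank}(X)+\|X-X_0\|^2\quad\text{if }\operatorname{rank}(X)\le r,$$

*and $f(X)=\infty$ otherwise. For every rational $\zeta>0$ there is a convex function $g$ with*

$$\frac{f^{**}}{1+\delta}-\zeta\ \le\ g\ \le\ f^{**},$$

*which can be evaluated at a rational $X$ to $b$ bits in time polynomial in $b$ and the encoding lengths of $X$, $X_0$, $\mu$ and $\zeta$.*

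*Proof.* Choose a rational $\gamma>0$ with $(1+\gamma)^4\le1+\delta$. For $k\le r$ and rational $\epsilon>0$, we first construct a union $\tilde S(k,\epsilon)$ of polynomially many cells such that

$$S(k,\epsilon)\subseteq\tilde S(k,\epsilon)\subseteq S(k,(1+\gamma)\epsilon). \tag{11}$$

After scaling, $\epsilon=1$. Pick an admissible $\rho\in[1,2]$, and take $J$ and $\kappa$ from Lemma 2 for the tolerance $\gamma/4$. On $S(k,1)$, the $J$ moments in (10) lie in $[0,d]$. Cover $[0,d]^J$ by $\lceil d/\kappa\rceil^J$ cubes of side $\kappa$, each of which defines a cell with rank bound $k$.

In each nonempty cell, find a point and compute its distance to $X_0$ within $\gamma/4$. Keep the cell if the computed value is at most $1+\gamma/2$. By Lemma 2 the distance varies by at most $\gamma/4$ on a cell, which proves (11).

Next take a rational $\epsilon_0>0$ with $\epsilon_0^2\le\zeta$, put $\epsilon_i=(1+\gamma)^i\epsilon_0$, and define

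$$\tilde f(X)=\min\{\mu k+\epsilon_i^2:\ 0\le k\le r,\ i\ge0,\ X\in\tilde S(k,\epsilon_i)\}.$$

By (11), $(1+\gamma)^{-2}f\le\tilde f\le(1+\gamma)^2f+\zeta$. These inequalities pass to the envelopes, so $g=(\tilde f^{**}-\zeta)/(1+\gamma)^2$ satisfies the claimed bounds.

It remains to evaluate $\tilde f^{**}$. We have

$$\tilde f^*(Y)=\max_{k,i}\Big(\max_{X\in\tilde S(k,\epsilon_i)}\langle Y,X\rangle-\mu k-\epsilon_i^2\Big).$$

A term with index $i$ is at most $\langle Y,X_0\rangle+(1+\gamma)\epsilon_i\|Y\|_1-\epsilon_i^2$, while $\tilde f^*(Y)\ge-\tilde f(0)$. Hence only polynomially many $i$ matter, and Lemma 3 evaluates $\tilde f^*$ in polynomial time.

Put $t=1+\|X\|_1$ and $C=(1+\gamma)^2(\mu+(t+\|X_0\|_1)^2)+\zeta$. Testing with rank one matrices of norm $t$ gives $\tilde f^*(Y)\ge t\|Y\|_\infty-C$. Therefore $\langle X,Y\rangle-\tilde f^*(Y)\le C-\|Y\|_\infty$. The left side is nonnegative at $Y=0$, so its maximum is attained in $\|Y\|_\infty\le C$. A concave function given by an evaluation oracle can be maximized over a ball in polynomial time [9, Thm. 4.3.13]. □

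## 4 Which Norms Have Tractable Envelopes?

We now ask whether the fixed rank and fixed accuracy of Section 3 can be avoided. We study the functions $h_{r,\epsilon}$ for the Schatten $p$-norm. Computing them is the same as optimizing a linear function over the convex hull of $S(r,\epsilon)$.

The *conjugate problem* has as input an integer $r\ge1$ and rational $X_0$, $Y$, $\epsilon>0$ and $\zeta>0$, encoded in binary. It asks for $v\in\mathbb Q\cup\{-\infty\}$ with

$$h_{r,\epsilon}(Y)-\zeta\le v\le h_{r,\epsilon+\zeta}(Y)+\zeta. \tag{12}$$

**Theorem 3.** *Fix a rational $p\ge1$, or $p=\infty$. The conjugate problem has the following complexity.*

| Norm | Any fixed $r\ge1$ | $r$ part of the input |
|---|---|---|
| $p=2$ | polynomial | polynomial |
| $p=4,6,8,\dots$ or $p=\infty$ | polynomial | NP-hard |
| all other $p$ | NP-hard | NP-hard |

The proof occupies the rest of this section.

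### 4.1 The Polynomial Cases

For even $p$ and fixed $r$, the set $S(r,\epsilon)$ is a cell, with any admissible $\rho\ge\epsilon$. For $p=\infty$, use the cell with an admissible $\rho\in[\epsilon,\epsilon+\zeta]$ and no moment bounds. Lemma 3 settles both cases.

For $p=2$ and arbitrary $r$, let $e^2=\sum_{i>r}\sigma_i^2(X_0)$. By approximating $e$ we can certify either $e>\epsilon$ or $e\le\epsilon+\zeta/2$. In the first case return $-\infty$. In the second return $0$ if $Y=0$, and otherwise use (9) at radius $\epsilon+\zeta$.

Test the supremum behind (9) with the truncated SVD of $X_0$, and with the leading singular component of $Y/(2\lambda)$. This shows that the objective in (9) is at least

$$\max\Big(\frac{\lambda\zeta^2}4,\ \frac{\|Y\|_\infty^2}{4\lambda}-\lambda\|X_0\|_F^2\Big)-\|Y\|_F\|X_0\|_F.$$

So the minimizer has $|\log\lambda|$ polynomially bounded, and a one dimensional convex search finds the value.

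### 4.2 Reduction to Projections

Let $1/p+1/q=1$. For finite $p$, both hardness proofs use the following instances.

**Lemma 4.** *Let $p<\infty$, $r\le m$, $X_0=[A\ \ 0]$ and $Y=[0\ \ B]$. Suppose that $\|(I-P)A\|_p\le\epsilon$ for all orthogonal projections $P$ of rank $r$. Then*

$$h_{r,\epsilon}(Y)=\max_P\ \|PB\|_q\left(\epsilon^p-\|(I-P)A\|_p^p\right)^{1/p}. \tag{13}$$

*Proof.* A matrix $X=[X_1\ \ X_2]$ has rank at most $r$ exactly when $PX=X$ for some such $P$. Let $E=X-X_0$. The average of $E$ and $(I-2P)E\operatorname{diag}(I,-I)$ is $[-(I-P)A\ \ X_2]$. Hence

$$\|E\|_p^p\ge\|(I-P)A\|_p^p+\|X_2\|_p^p,$$

with equality for $X_1=PA$. Maximizing $\langle PB,X_2\rangle$ by Hölder duality gives (13). □

In our instances $\epsilon^p-\|(I-P)A\|_p^p\ge1$ for all $P$. Near such an instance, (13) is Lipschitz in $(A,B,\epsilon)$, with a constant of polynomial bit length. Rounding the data to polynomially many bits is therefore harmless, and so is the tolerance in (12).

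### 4.3 Unbounded Rank

Here we prove NP-hardness for every $p>2$, including $p=\infty$. We reduce from unweighted maximum cut [7]. Take a graph on $N$ vertices, and let $u$ be the least number of edges left uncut. By adding isolated vertices, we may assume that some maximum cut has sides of equal size. In this subsection, the constants in $O(\cdot)$ are polynomial in $N$.

Let $\Gamma=\operatorname{diag}(1,\dots,N)$ and

$$\tau_0=\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\tau_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\tau_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad\tau_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

We define $L$, $T$ and a quadratic form $Q$ on symmetric $2N\times2N$ matrices as follows.

- For $p=\infty$, let $L=\Gamma\otimes\tau_2$, $T=\tau_0$ and $Q(R)=\|LR-RL\|_F^2$.
- For $2<p<\infty$, let $L=\Gamma\otimes\tau_3$, $T=\tau_1$ and $Q(R)=\|LR+RL\|_F^2+\frac{2(p+q)}{N(p-q)}(\operatorname{tr}LR)^2$.

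Let $W_{ij}=1/|i-j|$ if $ij$ is an edge, and $W_{ij}=0$ otherwise.

**Lemma 5.** *For $0<\eta\le1$,*

$$q_\eta:=\min\{Q(R-\eta W\otimes T):R=R^T,\ R^2=I,\ \operatorname{tr}R=0\}=4u\eta^2+O(\eta^3).$$

*Proof.* Expand a symmetric matrix as $R=\sum_aH_a\otimes\tau_a$. Then $H_2$ is antisymmetric, so its diagonal vanishes. Any two of the $\tau_a$ commute or anticommute. In both cases the Frobenius term of $Q$ is therefore the sum over $a$ of $2\sum_{i,j}(i\pm j)^2(H_a)_{ij}^2$, with the minus sign exactly when $\tau_a\in\{T,\tau_2\}$. The trace term involves only $H_3$. Writing $R=H\otimes T+R'$, where $R'$ collects the other three components, we get

$$Q(R-\eta W\otimes T)=2\sum_{i,j}(i-j)^2(H_{ij}-\eta W_{ij})^2+Q(R'),\qquad Q(R')\ge\|R'\|_F^2. \tag{14}$$

For the upper bound, let $\Sigma$ be the diagonal sign matrix of a balanced maximum cut, and let $W'$ be the part of $W$ on the cut edges. Then $\Sigma W'=-W'\Sigma$, so

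$$H=(\Sigma+\eta W')(I+\eta^2W'^2)^{-1/2}=\Sigma+\eta W'+O(\eta^2)$$

is symmetric with $H^2=I$. Its trace is an integer depending continuously on $\eta$, and hence is zero. For $R=H\otimes T$, the value of (14) is $4u\eta^2+O(\eta^3)$.

For the lower bound, let $R$ be a minimizer. By (14) and the upper bound, $R'$ and the off-diagonal part of $H$ are $O(\eta)$. From $R^2=I$ we get $H_{ii}^2=1+O(\eta)$. Thus $R=\Sigma\otimes T+\Xi$ for some diagonal sign matrix $\Sigma$ and some $\Xi=O(\eta)$. Using $R^2=I$ again,

$$(\Sigma\otimes T)\Xi+\Xi(\Sigma\otimes T)=-\Xi^2.$$

For $i\ne j$, the trace of block $(i,j)$ gives $2(\Sigma_{ii}+\Sigma_{jj})H_{ij}=O(\eta^2)$. Each edge not cut by $\Sigma$ therefore contributes $4\eta^2+O(\eta^3)$ to (14). There are at least $u$ such edges. □

The matrices $R$ in the lemma are exactly $2P-I$, where $P$ is an orthogonal projection of rank $N$. We take $r=N$ and recover $q_\eta$ from $h$. Below, $t>0$ is small and $G$ is a symmetric matrix to be chosen. We write $\mathrm{aff}(R)$ for an explicit affine function of $R$ that does not depend on $G$.

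*Finite $p$.* Use Lemma 4 with $AA^T=I+tL$, $BB^T=I-tL+t^2G$ and $\epsilon^p=2N$. Put $P'=I-P$ and $\ell=\operatorname{tr}LP=-\operatorname{tr}LP'$. Then

$$\epsilon^p-\|P'A\|_p^p=N+\tfrac p2t\ell-\tfrac{p(p-2)}8t^2\|P'LP'\|_F^2+O(t^3),$$

$$\|PB\|_q^q=N-\tfrac q2t\ell+\tfrac q2t^2\operatorname{tr}GP+\tfrac{q(q-2)}8t^2\|PLP\|_F^2+O(t^3).$$

The first order terms cancel in the objective of (13), which becomes

$$N+\frac{t^2}8\Big(4\operatorname{tr}GP-(p-2)\|P'LP'\|_F^2-(2-q)\|PLP\|_F^2-\frac{p+q}N\ell^2\Big)+O(t^3).$$

Each of the two squared norms has the form $\frac18\|LR+RL\|_F^2+\mathrm{aff}(R)$, and $\ell=\frac12\operatorname{tr}LR$. The coefficient of $t^2$ is therefore

$$\tfrac14\operatorname{tr}GR+\mathrm{aff}(R)-\tfrac{p-q}{64}Q(R). \tag{15}$$

*Infinite $p$.* Take $X_0=I_{2N}$ and $Y=I+tL+t^2G$. A matrix of rank at most $N$ satisfies $X=XP$ for some $P$. In a basis adapted to $P$,

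$$I-X=\begin{bmatrix}I-X_{11}&0\\-X_{21}&I\end{bmatrix}.$$

For $\epsilon\ge1$, the bound $\|I-X\|_\infty\le\epsilon$ forces $\|I-X_{11}\|_\infty\le\epsilon$ and $\|X_{21}\|_\infty^2\le\epsilon^2-1$. For $\epsilon=1$ these conditions are also sufficient. Hence

$$h_{N,1}(Y)=\max_P\big(\operatorname{tr}PY+\|PYP\|_1\big),\qquad h_{N,\epsilon}(Y)\le h_{N,1}(Y)+\big(\epsilon-1+\sqrt{\epsilon^2-1}\big)\|Y\|_1.$$

We use $\epsilon=1$, and the inequality shows that the tolerance in (12) is harmless. Since $L$ is antisymmetric, the objective equals

$$2N+t^2\left(2\operatorname{tr}GP+\tfrac12\|PLP\|_F^2\right)+O(t^3).$$

Moreover $\|PLP\|_F^2=\operatorname{tr}(L^TLP)-\frac18Q(R)$. The coefficient of $t^2$ is therefore

$$\operatorname{tr}GR+\mathrm{aff}(R)-\tfrac1{16}Q(R). \tag{16}$$

*Conclusion.* The difference $Q(R)-Q(R-\eta W\otimes T)$ is affine in $R$. We can thus choose $G$, with polynomially bounded entries, so that (15) or (16) equals a known constant minus $c\,Q(R-\eta W\otimes T)$. Here $c>0$ depends only on $p$. Then $h_{N,\epsilon}(Y)$ is a known number minus

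$$4cu\,t^2\eta^2+O(t^2\eta^3+t^3).$$

Choosing first $\eta$ and then $t$ inverse polynomially small, we can read off $u$.

### 4.4 Fixed Rank

Now let $p<\infty$ not be an even integer. We reduce from the clique number $\omega$ of a graph on $N$ vertices [7]. By the Motzkin–Straus theorem [18],

$$\max_{|x|=1}\pi(x)=1-\frac1\omega,\qquad\pi(x)=\sum_{(i,j)\text{ adjacent}}x_i^2x_j^2,$$

where the sum is over ordered pairs. Its use for proving hardness on the sphere goes back to Nesterov [19]. We realize $\pi$ as a second order term of $\|(I-P)A\|_p^p$ for $P$ of rank one. In this subsection, the constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(N)}$.

*The kernel.* The number $\alpha=p/2-1\ge-1/2$ is not an integer. Write $\alpha=\beta+2k$ with an integer $k\ge0$ and $0<|\beta|<1$. For $a,b=1,\dots,N^2+2k+2$, let $\lambda_a=e^{2\theta a}$ and

$$K^\alpha_{ab}=\frac{\sinh(\alpha\theta(a-b))}{\sinh(\theta(a-b))}=(\lambda_a\lambda_b)^{(1-\alpha)/2}\,\frac{\lambda_a^\alpha-\lambda_b^\alpha}{\lambda_a-\lambda_b},\qquad K^\alpha_{aa}=\alpha.$$

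Off the diagonal, $|K^\beta_{ab}|\le e^{-(1-|\beta|)\theta|a-b|}$. Fix $\theta>0$, depending only on $p$, so large that diagonal dominance gives $\operatorname{sgn}(\beta)K^\beta\succeq\frac{|\beta|}2I$.

The identity $\sinh\alpha y-\sinh(\alpha-2)y=2\cosh((\alpha-1)y)\sinh y$ shows that the range of $K^\alpha-K^\beta$ lies in the span of the $2k$ vectors $(e^{\pm(\alpha-1-2j)\theta a})_a$, $0\le j<k$. Let $\mathcal W$ be the orthogonal complement of these vectors, of $K^\alpha\mathbf 1$, and of $(\lambda_a^{(1+\alpha)/2})_a$. Then $\dim\mathcal W\ge N^2$, and the forms $K^\alpha$ and $K^\beta$ agree on $\mathcal W$.

*Encoding the graph.* If $\beta<0$, let $\mathcal I$ be the set of adjacent ordered pairs. If $\beta>0$, let it be the complement of that set in $\{1,\dots,N\}^2$. In both cases $\operatorname{sgn}(\beta)\sum_{\mathcal I}x_i^2x_j^2$ equals a constant minus $\pi(x)$ on the unit sphere.

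Choose vectors $v_{ij}\in\mathcal W$, $(i,j)\in\mathcal I$, that are orthonormal for the form $\operatorname{sgn}(\beta)K^\beta$. Put

$$w(x)=|x|^2\mathbf 1+\sqrt{|\beta|/8}\sum_{(i,j)\in\mathcal I}x_ix_jv_{ij}.$$

The second term has norm at most $|x|^2/2$, so each component $w_a$ is a positive definite quadratic form. Choose $N\times N$ matrices $C_a$ with $|C_ax|^2=\lambda_a^{(1-\alpha)/2}w_a(x)$. Stack them into a matrix $C$, and let $\Lambda=\operatorname{diag}(\lambda_aI_N)$. For small $\eta>0$ define

$$A=\begin{bmatrix}\sqrt\eta\,C^T\\(\Lambda-\eta CC^T)^{1/2}\end{bmatrix},\qquad B=\begin{bmatrix}I_N\\0\end{bmatrix},\qquad\psi(y)=\|(I-yy^T)A\|_p^p\quad(|y|=1).$$

Since $A^TA=\Lambda$, a unit vector $x$ gives $\psi(Bx)=\operatorname{tr}(\Lambda-\eta Cxx^TC^T)^{p/2}$. The Daleckii–Krein formula [3] expresses the second derivative of this trace through the divided differences of $\frac p2\lambda^\alpha$. This yields

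$$\psi(Bx)=\operatorname{tr}\Lambda^{p/2}-\frac p2\eta\sum_a\lambda_a^{(1+\alpha)/2}w_a(x)+\frac p4\eta^2\,w(x)^TK^\alpha w(x)+O(\eta^3).$$

The remainder follows from Cauchy's estimate, because the trace is analytic in $\eta$ for $|\eta|\le1/(2|Cx|^2)$. By the choice of $\mathcal W$, the linear term does not depend on $x$, and the cross terms in $w^TK^\alpha w$ vanish. Hence, for a known number $c_0$,

$$\psi_0:=\min_{|x|=1}\psi(Bx)=c_0-\frac{p|\beta|}{32}\eta^2\Big(1-\frac1\omega\Big)+O(\eta^3). \tag{17}$$

*Recovering $\psi_0$.* Let $\epsilon^p\ge2\|A\|_p^p$. Lemma 4 with $r=1$ gives

$$\epsilon^p-h_{1,\epsilon}(Y)^p=\min_{|y|=1}\Big(\psi(y)+(1-|B^Ty|^p)(\epsilon^p-\psi(y))\Big). \tag{18}$$

The choice $y=Bx$ shows that this is at most $\psi_0$. For a general $y$, let $\rho$ be its distance to the unit sphere in the range of $B$. Then $\rho^2=2(1-|B^Ty|)\le2(1-|B^Ty|^p)$. Let $c_1=O(1)$ be a Lipschitz constant for $\psi$. The objective in (18) is at least

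$$\psi_0-c_1\rho+\epsilon^p\rho^2/4\ \ge\ \psi_0-c_1^2/\epsilon^p.$$

Distinct values of $1/\omega$ differ by at least $1/N^2$. Thus (17) and (18) determine $\omega$ for suitable $\eta$ and $\epsilon$ of polynomial bit length.

The construction takes polynomial time. Round $K^\beta$ and the vectors defining $\mathcal W$ to $b$ bits, apply exact rational elimination and orthogonalization, and normalize approximately. The resulting $v_{ij}$ are bounded and satisfy all the relations above up to $O(2^{-b})$. The matrix square roots involve only positive definite matrices with eigenvalues between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. A polynomial $b$ therefore makes all errors smaller than $\eta^3$. This proves NP-hardness for $r=1$.

*Larger fixed rank.* Replace $X_0$ by $\operatorname{diag}(X_0,\Theta I_{r-1})$ and $Y$ by $\operatorname{diag}(Y,0)$, with $\Theta>\epsilon$, and call the new value $h'_{r,\epsilon}$. Block diagonal matrices give $h'_{r,\epsilon}\ge h_{1,\epsilon}(Y)$.

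Conversely, a feasible matrix has an invertible block $X_{22}$. Its Schur complement $X_{11}-X_{12}X_{22}^{-1}X_{21}$ has rank at most one, and lies within $\xi=\epsilon^2/(\Theta-\epsilon)$ of $X_{11}$ in the $p$-norm. Hence

$$h'_{r,\epsilon}\le h_{1,\epsilon+\xi}(Y)+\xi\|Y\|_q.$$

For large $\Theta$ of polynomial bit length, this reduces the rank one problem to the rank $r$ problem. The proof of Theorem 3 is complete. □

## 5 Conclusions and Future Work

For the Frobenius norm, an exact envelope does not require the quadratic penalty in (1). Theorem 1 also covers noise bounds and other convex, nondecreasing functions of the squared residual. In a block decomposition such as that of [14], each block can thus be given its own rank and noise bound and replaced by its exact convex hull. The intersection over overlapping blocks remains a relaxation.

For other unitarily invariant norms we obtained an approximation scheme at fixed rank. It is a theoretical result, since the degree of its running time grows with $r$ and $1/\delta$.

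Our hardness results concern localization by a ball. They use inverse polynomial accuracy in Section 4.3 and exponentially small errors in Section 4.4. We have not determined whether an approximation scheme exists when the rank is part of the input.
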